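\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{interm}[theorem]{Intermediate result}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\Span}{Span}

\begin{document}

\title{Empirical interpolation of monomials can diverge faster than any exponential of the degree -- application to matrix inverses and log-determinants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Casenave, Akkari, Charles and Rey approximate the inverse and the log-determinant of $A_\mu=\sum_{l=1}^d\alpha_l(\mu)A_l$ from $Q=\binom{m+d}{d}$ snapshots. Nodes and weights come from the Empirical Interpolation Method (EIM), applied to the monomials of degree at most $m$ in $\alpha(\mu)$. Their error bound contains a stability factor, which is stated to be bounded. We show that this factor, and the error itself, can be exponential in $Q$, which is the largest order that the EIM allows. For $d\geq2$ and a Cantor parameter set of locally positive measure, a Baire-generic continuous $\alpha$ has a sequence of degrees along which the $L^2$ error is at least $(\sqrt{3/2}-o(1))^{Q}$. This holds for \emph{every} choice of matrices such that $A_\mu$ is invertible. On a box of dimension at most $d-2$, the same statement holds with the lower bound $\exp(cm^{d-1})$. For $d\geq3$, this bound also holds for some $C^\infty$ maps on an interval, arbitrarily close to a constant. Hence a uniform preconditioner, however good, does not ensure convergence. The results concern the EIM started at a point where $\|\alpha\|_\infty$ is largest and run to completion, in exact arithmetic, on a sufficiently fine sample.
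\end{abstract}

\section{Introduction}

When a costly quantity has to be evaluated at many values of a parameter, it is natural to compute it at a few nodes and to combine the results linearly. If the nodes and the weights do not depend on the matrices of the model, the solver can be used as a black box. Casenave, Akkari, Charles and Rey~\cite{CACR} proposed such a formula for the inverse and for the logarithm of the determinant (log-det) of
\begin{equation}\label{eq:affine}
A_\mu=\sum_{l=1}^d\alpha_l(\mu)A_l\in\R^{\cN\times\cN},\qquad \mu\in\cP,
\end{equation}
where $\cP\subset\R^r$ is compact and $\alpha:\cP\to\R^d$ is continuous. They apply the Empirical Interpolation Method (EIM)~\cite{BMNP,MNPP} to the monomials of degree at most $m$ in $\alpha(\mu)$, which gives $N\leq\binom{m+d}{d}$ nodes. If some matrix $\Psi_0$ satisfies $\rho:=\sup_\mu\|I-\Psi_0^{-1}A_\mu\|_2<1$, their bound for the mean square error on the inverse is
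\begin{equation}\label{eq:source}
3\epsilon_0^2\rho^{2m}\left(1+2N^2Z_N\right),
\end{equation}
with $\epsilon_0$ a constant, and there is a similar bound for the log-det~\cite[Section~4.2]{CACR}. The factor $Z_N$ measures the size of the weights. It is stated there to be bounded, and convergence is deduced. The value of~\eqref{eq:source} thus depends on how far $Z_N$ can be controlled.

The Lebesgue constant of the EIM is at most $2^N-1$~\cite{BMNP}. This is attained by a family of functions designed for the purpose~\cite{MNPP}, in the spirit of Wilkinson's example for Gaussian elimination~\cite{Wilkinson}. For polynomials, the constants computed in~\cite{MNPP} are moderate. The related Leja points in one variable have subexponential Lebesgue constants on sets of positive capacity~\cite{TT,Totik}; see~\cite{AN,Pouchol} for quantitative bounds. In several variables, greedy nodes are studied in~\cite{BBCL,BDSV}, and bounds are available for grids built from univariate sequences~\cite{HH}. There are also convergence rates for greedy pivoting that avoid Lebesgue constants~\cite{Gilles}. They bound the residuals of the functions on which the pivots are chosen. Here these are the monomials, so such rates do not apply to $A_\mu^{-1}$. We know of no published example in which the EIM on monomials diverges for an analytic function.

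We show that it does, for generic continuous $\alpha$, when $\cP$ is a Cantor set of locally positive measure and $d\geq2$, and when $\cP$ is a box and $d\geq r+2$. Along a sequence of degrees, the error is at least $\exp(cm^d)$ in the first case, which is the largest possible order, and at least $\exp(cm^{d-1})$ in the second. The sequence depends only on $\alpha$: the formula fails for all invertible families~\eqref{eq:affine} at once. For $d\geq3$ we also obtain $C^\infty$ examples on an interval with $\rho$ arbitrarily small. The convergence statement of~\cite{CACR} therefore does not hold under its hypotheses. The examples use exact arithmetic, fine samples, and the convention of Section~\ref{sec:eim} for the first node. They do not contradict the numerical experiments of~\cite{CACR}.

The mechanism is as follows. Once the EIM has exhausted a line, the error at the unused points of this line can no longer change. We draw a very short segment through such a point, in a new direction. On it we place points whose greedy interpolation multiplies the error by an exponential factor and leaves another unused point. This can be repeated on about $m^{d-1}$ lines, and the factors multiply. Building unisolvent sets one hyperplane at a time is classical~\cite{Radon}, as is the use of Baire's theorem to accumulate bad behavior. The work lies in forcing the greedy choices, for any basis and any resolution of ties, and in doing so on connected sets.

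Section~\ref{sec:eim} recalls the algorithm and gives two stability lemmas. Section~\ref{sec:ampl} constructs the sets that amplify the error. Section~\ref{sec:div} states and proves the divergence results.

\section{Empirical interpolation of monomials}
\label{sec:eim}

We write $|\cdot|$ for the maximum norm and $B(p,\eta)$ for its closed balls. The polynomials of degree at most $k$ on an affine space $H$ of dimension $n$ form a space $\Pi_k(H)$ of dimension $Q_{k,n}=\binom{k+n}{n}$. We set $\Pi_k=\Pi_k(\R^d)$.

Let $g=(g_i)$ be a finite list of real polynomials and $K$ a nonempty compact set. A \emph{step} selects an index $i$ and a \emph{node} $x\in K$ such that $|g_i(x)|$ is maximal and nonzero. It then applies the map
\begin{equation}\label{eq:step}
f\longmapsto f-f(x)\,\frac{g_i}{g_i(x)}
\end{equation}
to each member of the list. We call $g_i$ the \emph{pivot}, and the members of the new list the \emph{residuals}. A \emph{run} repeats this step until all residuals vanish on $K$. Because of ties, there may be many runs. We denote by $E$ the composition of the maps~\eqref{eq:step} of a run; it can be applied to any function. The following properties come directly from~\eqref{eq:step}.
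\begin{itemize}
\item[(P1)] At each stage, the residuals span the elements of $\Span(g)$ that vanish at the nodes selected so far. Hence every run has $N=\dim\Span(g)|_K$ steps, and the final residuals span the elements of $\Span(g)$ that vanish on $K$.
\item[(P2)] The members of $g$ with a selected index form a basis of $\Span(g)|_K$. The final residual of $g_j$ is $g_j$ minus its expansion in this basis. So only finitely many final lists can occur.
\item[(P3)] $Ef=f-\sum_{l=1}^Nf(x_l)\lambda_l$, with $\lambda_l\in\Span(g)$. It vanishes at the nodes $x_l$, and on all of $K$ if $f\in\Span(g)$.
\item[(P4)] $\sup_K|Ef|\leq2^N\sup_K|f|$, since a step at most doubles the supremum.
\item[(P5)] Once all residuals vanish at a point, the later steps neither select this point nor change the value of any function there.
\end{itemize}

Algorithm~1 of~\cite{CACR}, continued until the EIM is exact, is a run of the list $(x^{\vec k})_{k_1+\dots+k_d\leq m}$ on $K=\alpha(\cP_{\rm sample})$; see~\cite{CEL} for this symmetric form of the EIM. Since $\max_{\vec k}|x^{\vec k}|=\max(1,|x|)^m$, the first node maximizes $|x|$ on $K$ whenever $\max_K|x|>1$. Otherwise all points are tied at the first step, and we resolve the tie by the same rule. Thus a \emph{run of degree $m$} means a run of the monomials whose first node maximizes $|x|$ on $K$. All other ties are resolved arbitrarily. The two lemmas below hold for general runs, and also with ``run'' read as ``run of degree $m$'' for the initial list, since the condition on the first node passes to limits.

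\begin{lemma}\label{lem:limit}
Let $K_j\to K$ in the Hausdorff distance, and let the lists $g^j$, of bounded degree, converge coefficientwise to $g$. Put $N=\dim\Span(g)|_K$, and choose a run of $g^j$ on $K_j$ for each $j$. Along a subsequence, these runs have at least $N$ steps, and the indices, nodes, residuals and weights $\lambda_l$ of the first $N$ steps converge to those of a run of $g$ on $K$.
\end{lemma}

\begin{proof}
Suppose that this holds for the first $l<N$ steps. By (P1), the limit residuals do not all vanish on $K$. The maxima at step $l+1$ therefore converge to a positive number, which is the maximum for the limit residuals on $K$. Extract a subsequence on which the selected index is constant and the node converges. The limit pair attains this maximum, and~\eqref{eq:step} passes to the limit.
\end{proof}

In particular, for fixed $g$ and $K$, the coefficients of the $\lambda_l$ are bounded uniformly over all runs. We call a point of $K$ \emph{idle} if it is a node of no run.

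\begin{lemma}\label{lem:attach}
Let $p\in K$ be idle. For $\eta>0$ small enough and every nonempty compact $F\subset B(p,\eta)$, each run on $K\cup F$ consists of a run on $K$, with nodes outside $B(p,\eta)$, followed by a run of the resulting residuals on $F$.
\end{lemma}

\begin{proof}
Let $N=\dim\Span(g)|_K$. If one of the first $N$ nodes lay in $B(p,\eta)$ for arbitrarily small $\eta$, Lemma~\ref{lem:limit} would give a run on $K$ with $p$ as a node. So for small $\eta$ these nodes lie in $K\setminus B(p,\eta)$, and they form a run on $K$. The residuals then vanish on $K$.
\end{proof}

\section{Amplification of the interpolation error}
\label{sec:ampl}

Throughout this section, $1<\theta<3/2$.

\subsection{Leja sequences on the line}

We first need a finite Leja sequence for which the Lagrange polynomial of the initial point is exponentially large.

\begin{lemma}\label{lem:leja}
For each $\nu\geq1$ there are distinct reals $t_0=0,t_1,\dots,t_{\nu+1}$ such that, with $\omega_j(t)=\prod_{l=0}^{j-1}(t-t_l)$,
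\begin{gather}
|\omega_j(t_j)|>|\omega_j(t_i)|,\qquad 1\leq j<i\leq\nu+1,\label{eq:leja}\\
\prod_{l=1}^{\nu}\frac{|t_{\nu+1}-t_l|}{|t_l|}>\frac12\,\theta^{\nu/2}.\label{eq:gain}
\end{gather}
\end{lemma}

\begin{proof}
For $\nu=1$, take $t_1=1$ and $t_2=-1/2$. Let now $s=\lfloor\nu/2\rfloor\geq1$.

\emph{A weighted sequence.} For $0\leq i\leq s$, define
\[
c_i=(-2)^i-1,\qquad P_i=\prod_{l=1}^i\left(1-(-\tfrac12)^l\right),\qquad W_i=\frac{\theta^i\,2^{-i(i-1)/2}}{P_i}.
\]
Grouping consecutive factors in pairs shows that $1\leq P_i\leq3/2$. From $|c_i-c_l|=2^i(1-(-\frac12)^{i-l})$ for $l<i$, we get $\prod_{l<j}|c_i-c_l|=2^{ij}P_i/P_{i-j}$ for $j\leq i$. Hence, with $e=i-j\geq1$,
\begin{equation}\label{eq:weighted}
\frac{W_i\prod_{l<j}|c_i-c_l|}{W_j\prod_{l<j}|c_j-c_l|}=\frac{\theta^e\,2^{-e(e-1)/2}}{P_e}<1.
\end{equation}
Indeed, this ratio is $2\theta/3$ for $e=1$, it is $4\theta^2/9$ for $e=2$, and it is at most $(\theta/2)^e$ for $e\geq3$. Moreover,
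\begin{equation}\label{eq:wgain}
\frac{W_s}{W_0}\prod_{l=1}^{s-1}\frac{|c_s-c_l|}{|c_l|}
=W_s\,\frac{2^{s(s-1)}P_{s-1}}{2^{s(s-1)/2}P_{s-1}}=\frac{\theta^s}{P_s}
\geq\frac23\,\theta^{(\nu-1)/2}>\frac12\,\theta^{\nu/2}.
\end{equation}

\emph{Removing the weights.} Let $C$ consist of $c_0,\dots,c_s$, and of one further point if $\nu$ is odd. Put $\Omega(t)=\prod_{c\in C}(t-c)$. Give each $c_i$ the twin $c_i+\eta W_i/|\Omega'(c_i)|$, where $\eta\to0$. We obtain $\nu+2$ points, grouped in clusters around the points of $C$. Consider any ordering of them that starts at $0$ and satisfies~\eqref{eq:leja} with weak inequalities.

As long as some cluster has not been visited, $|\omega_j|$ is bounded below on it, and is $O(\eta)$ on the visited clusters. So the ordering first visits each cluster once. Let $t\,\Omega_1(t)$ be the monic polynomial with these first points as roots, and let $y_i$ be the remaining point near $c_i$. Then $|y_i\Omega_1(y_i)|\sim\eta W_i$. By~\eqref{eq:weighted}, the ordering continues with $y_0,y_1,\dots,y_s$. The product in~\eqref{eq:gain} is therefore
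\[
\frac{|\Omega_1(y_s)|\,|y_s-y_0|}{|\Omega_1(0)|\,|y_0|}\prod_{l=1}^{s-1}\frac{|y_s-y_l|}{|y_l|},
\]
which tends to the left-hand side of~\eqref{eq:wgain}. Fix $\eta$ so that~\eqref{eq:gain} holds for all these orderings.

This property persists under small perturbations of the nonzero points, since an ordering that violates one of the weak inequalities continues to do so. Ties are described by finitely many nontrivial polynomial equations in these points. A perturbation that avoids them gives~\eqref{eq:leja}.
\end{proof}

\subsection{Finite sets}

Near a point where all residuals vanish, the current error is almost constant. It is thus enough to follow the constant function $1$. For $k\geq0$ and $n\geq1$, define
\[
G(k,n)=\theta^{Q_{k,n}/2}\,3^{-Q_{k,n-1}}.
\]
For $n\geq2$, we have $G(0,n)=G(0,n-1)$ and, by Pascal's rule,
\begin{equation}\label{eq:pascal}
G(k,n)=G(k,n-1)\,G(k-1,n),\qquad k\geq1.
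\end{equation}

\begin{lemma}\label{lem:finite}
Let $H$ be an affine space of dimension $n\geq1$, and $w$ a polynomial on $H$ with $w(p)=0$ and $\nabla w(p)\neq0$. Let $\mathcal G$ be a finite collection of lists, each spanning $w\,\Pi_k(H)$. Every neighborhood of $p$ in $H$ contains a set $F$ of at most $2Q_{k,n}$ points, with a point $p'\in F$, such that:
\begin{itemize}
\item[(a)] $w(p')\neq0$, and no nonzero element of $w\,\Pi_k(H)$ vanishes on $F$;
\item[(b)] for each list in $\mathcal G$, the point $p'$ is idle in $F$ and every run satisfies $|(E1)(p')|>G(k,n)$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{The case $n=1$.} Take a coordinate $t$ with $p=0$, so that $w=t\,u(t)$ with $u(0)\neq0$. Apply Lemma~\ref{lem:leja} with $\nu=k+1$, and set $F=\{\eta t_1,\dots,\eta t_{k+2}\}$ and $p'=\eta t_{k+2}$. Property (a) holds for small $\eta$.

We claim that, for small $\eta$, every run selects $\eta t_1,\dots,\eta t_{k+1}$ in this order. It suffices to consider a sequence $\eta\to0$ along which the list and the selected indices are fixed. Suppose that, before step $j\leq k+1$, the residuals have the form
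\[
u(t)\,\eta^j\omega_j(t/\eta)\,v_i(t),
\]
where the $v_i\in\Pi_{k+1-j}(H)$ converge to a family $(\bar v_i)$ that spans this space. This is true for $j=1$. Since $\max_i|\bar v_i(0)|>0$, the largest modulus of a residual at $\eta t_l$ is
\[
\eta^j\,|u(0)|\,|\omega_j(t_l)|\,\max_i|\bar v_i(0)|\,(1+o(1)).
\]
By~\eqref{eq:leja}, the node is $\tau=\eta t_j$, and the selected index $i_*$ satisfies $\bar v_{i_*}(0)\neq0$. The step replaces $v_i$ by
\[
\frac{v_i(t)-v_i(\tau)v_{i_*}(t)/v_{i_*}(\tau)}{t-\tau}\ \longrightarrow\ \frac{\bar v_i(t)-\bar v_i(0)\bar v_{i_*}(t)/\bar v_{i_*}(0)}{t}.
\]
If $j\leq k$, these limits span $\Pi_{k-j}(H)$. The claim follows by induction.

Let $\psi_0,\dots,\psi_{k+1}$ be the Lagrange polynomials of $t_0,\dots,t_{k+1}$. Then
\[
(E1)(p')=1-\sum_{l=1}^{k+1}\frac{u(p')}{u(\eta t_l)}\,\psi_l(t_{k+2})\ \longrightarrow\ \psi_0(t_{k+2}),
\]
and (b) follows from~\eqref{eq:gain}.

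\emph{The case $n\geq2$.} We use induction on $n+k$. Choose a hyperplane $H'=\{\ell=0\}$ of $H$ through $p$ on which $w$ still has a nonzero gradient at $p$. Apply the lemma on $H'$ to the restricted lists, and call the result $(F_1,p_1)$. If $k=0$, this pair has the required properties.

Let $k\geq1$. By (a), a polynomial $wq$ with $q\in\Pi_k(H)$ vanishes on $F_1$ if and only if $\ell$ divides $q$. The final lists of the runs on $F_1$ therefore span $w\ell\,\Pi_{k-1}(H)$, and they are finite in number. The polynomial $w\ell$ vanishes at $p_1$, with gradient $w(p_1)\nabla\ell\neq0$. Apply the lemma to these lists in $B(p_1,\eta)$, and call the result $(F_2,p')$. Put $F=F_1\cup F_2$. Property (a) and the bound on the number of points follow.

For small $\eta$, Lemma~\ref{lem:attach} splits each run on $F$ into a run on $F_1$ and a run on $F_2$, with operators $E_1$ and $E_2$. In particular $p'$ is idle. With $f=E_11$, (P4) gives
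\begin{equation}\label{eq:compose}
|(E_2f)(p')|\geq|f(p_1)|\,|(E_21)(p')|-2^{Q_{k,n}}\sup_{F_2}|f-f(p_1)|.
\end{equation}
There are finitely many possible polynomials $f$. They do not depend on $\eta$, and each satisfies $|f(p_1)|>G(k,n-1)$. Hence (b) follows from~\eqref{eq:pascal} for small $\eta$.
\end{proof}

\subsection{Connected sets}

We cannot simply join the points of $F$ by segments, because the EIM would select points of these segments. At the cost of one dimension, we can place the connections where the residuals are smaller.

\begin{lemma}\label{lem:connected}
Let $d\geq2$, let $p$ lie on a hyperplane $H=\{z=0\}$ of $\R^d$, and let $w=zu$, where $u$ is a polynomial with $u(p)\neq0$. Let $\mathcal G$ be a finite collection of lists, each spanning $w\,\Pi_k$. Every neighborhood of $p$ contains a connected union $F\ni p$ of at most $4Q_{k,d-1}$ segments, with a point $p'\in F$, such that, for each list in $\mathcal G$, the point $p'$ is idle in $F$ and every run satisfies $|(E1)(p')|>G(k,d-1)$.
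\end{lemma}

\begin{proof}
Use affine coordinates $(y,z)\in\R^{d-1}\times\R$ centered at $p$. Write the members of a list as $g_i=z\,v_i(y,z)$, and put $\tilde g_i(y)=y_1v_i(y,0)$. The lists $\tilde g$ span $y_1u(y,0)\,\Pi_k(H)$. Let $Y\subset H$ and $y'\in Y$ be given for them by Lemma~\ref{lem:finite}, in a small ball around $p$. For $\varepsilon>0$, set
\[
F_\varepsilon=\bigcup_{y\in Y}\big[(0,0),(y,0)\big]\cup\big[(y,0),(y,\varepsilon y_1)\big],\qquad p'=(y',\varepsilon y'_1).
\]
Take a sequence $\varepsilon\to0$, a list, and a run on each $F_\varepsilon$. It suffices to prove that, along a subsequence, $p'$ is not a node and the inequality holds.

All the $g_i$ vanish on the segments contained in $H$. Parametrize the other segments by $(y,s)\in Y\times[0,1]$. Our runs become runs on $Y\times[0,1]$ of the lists
\[
\varepsilon^{-1}g_i(y,\varepsilon sy_1)=s\,y_1v_i(y,\varepsilon sy_1)\ \longrightarrow\ s\,\tilde g_i(y).
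\]
The runs of the limit list are the runs of $\tilde g$ on $Y$, placed at $s=1$. They have $Q_{k,d-1}$ steps. By Lemma~\ref{lem:limit}, we may assume that the first $Q_{k,d-1}$ steps converge to such a run. On the segment that carries a node, the limit pivot is a nonzero multiple of $s$. For small $\varepsilon$, the modulus of the pivot is thus strictly increasing near $s=1$, so the node is exactly at $s=1$.

These nodes lie on the hyperplane $\{z=\varepsilon y_1\}$ and differ from $p'$. Their projections are unisolvent for $\Pi_k(H)$, and $w$ does not vanish at a node. Hence an element of $w\,\Pi_k$ that vanishes at these nodes vanishes on the whole hyperplane, and in particular at $p'$. By (P5), the later steps neither select $p'$ nor change the value there. So $(E1)(p')$ converges to the value at $y'$ for a run of $\tilde g$ on $Y$, whose modulus exceeds $G(k,d-1)$.
\end{proof}

\section{Divergence of the approximation}
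\label{sec:div}

We fix the notation in Section~\ref{sec:setting}. The results are stated in Section~\ref{sec:main}, proved in Section~\ref{sec:proofs} and discussed in Section~\ref{sec:comments}.

\subsection{Setting}
\label{sec:setting}

Let $\cP\subset\R^r$ be compact, with Lebesgue measure $|\cP|>0$, and let $\alpha\in C^0(\cP,\R^d)$. Suppose that the matrices~\eqref{eq:affine} are invertible for all $\mu\in\cP$. The quantity of interest $\cL_\mu$ is one of
\begin{equation}\label{eq:qoi}
A_\mu^{-1},\qquad A_\mu^{-1}v\quad(v\in\R^\cN\setminus\{0\}),\qquad \log|\det A_\mu|.
\end{equation}
A \emph{sample} is a nonempty compact subset of $\cP$, for instance a finite set or $\cP$ itself. It is \emph{$h$-dense} if every point of $\cP$ is within distance $h$ of it. A run of degree $m$ on its image under $\alpha$ gives nodes $\alpha(\mu_l)$ and weights $\lambda_l$. The approximation of~\cite{CACR} and its error are
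\[
\mathcal X_\mu^N=\sum_{l=1}^N\lambda_l(\alpha(\mu))\,\cL_{\mu_l},\qquad
e_m=\left(\frac1{|\cP|}\int_\cP\|\mathcal X^N_\mu-\cL_\mu\|_2^2\,d\mu\right)^{1/2}.
\]
We also put
\begin{equation}\label{eq:Z}
Z_N=\frac1{|\cP|}\int_\cP\sum_{l=1}^N\lambda_l(\alpha(\mu))^2\,d\mu.
\end{equation}
This is the factor in~\eqref{eq:source}. Indeed, in the notation of~\cite[Table~1]{CACR}, the exactness relation $g_\mu=\sum_l\lambda_lg_{\mu_l}$ used there gives $(g_\mu,\Phi_n)=\sqrt{N\tau_n}\sum_l\xi_{n,l}\lambda_l$, and the matrix $(\xi_{n,l})$ is orthogonal.

We say that $\alpha$ is \emph{divergent of order $n$} if there are degrees $m_j\to\infty$ and numbers $h_j>0$ with the following property. Take any $\cN$, any matrices $A_1,\dots,A_d$ such that $A_\mu$ is invertible on $\cP$, any quantity~\eqref{eq:qoi}, and any $1<\gamma<\sqrt{3/2}$. Then, for all large $j$, every run of degree $m_j$ on every $h_j$-dense sample has $N=Q_{m_j,d}$ nodes and satisfies
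\begin{equation}\label{eq:divergent}
e_{m_j}\geq\gamma^{\,Q_{m_j,n}}.
\end{equation}
Recall that $Q_{m,n}\sim m^n/n!$. A property is \emph{generic} if it holds on a countable intersection of dense open subsets of $C^0(\cP,\R^d)$. Such a set is dense by Baire's theorem.

\subsection{Main results}
\label{sec:main}

\begin{proposition}\label{prop:cantor}
Let $d\geq2$, and let $\cP$ be a Cantor set in which every nonempty relatively open subset has positive measure. A generic $\alpha\in C^0(\cP,\R^d)$ is divergent of order $d$.
\end{proposition}

\begin{proposition}\label{prop:box}
Let $\cP=[0,1]^r$, with $r\geq1$ and $d\geq r+2$. A generic $\alpha\in C^0(\cP,\R^d)$ is divergent of order $d-1$.
\end{proposition}

\begin{proposition}\label{prop:smooth}
Let $\cP=[0,1]$ and $d\geq3$. Every neighborhood of a constant map in $C^\infty(\cP,\R^d)$ contains a map that is divergent of order $d-1$.
\end{proposition}

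The first proposition determines the worst-case order of $\log e_m$ and of $\log Z_N$.

\begin{coro}\label{coro:sharp}
Under the assumptions of Proposition~\ref{prop:cantor}, take $\cP$ itself as the sample. For generic $\alpha$, every invertible family~\eqref{eq:affine} and every choice of a run of each degree $m$,
\[
\sqrt{3/2}\leq\limsup_{m\to\infty}e_m^{1/Q_{m,d}}\leq2,\qquad
3/2\leq\limsup_{m\to\infty}Z_N^{1/Q_{m,d}}\leq4.
\]
\end{coro}

\begin{remark}[Reducibility]
Let $d\geq3$, and let $A_1,\dots,A_d$ be any matrices with an invertible combination $\Psi_0=\sum_lx^*_lA_l$. Applying Proposition~\ref{prop:smooth} near the constant $x^*$ gives a smooth one-parameter family with $\rho$ as small as we wish, and with $e_{m_j}\geq\exp(cm_j^{d-1})$. If the $A_l$ are symmetric and $\Psi_0$ is positive definite, this family is uniformly positive definite. Thus both convergence assertions in the corollary of~\cite[Section~4.2]{CACR} fail, and no smallness condition on $\rho$ restores them.
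\end{remark}

\subsection{Technical proofs}
\label{sec:proofs}

We start from a set of codimension at least two. We add a short radial segment, which creates a small but explicit error, and then amplify this error. Fix the following data:
\begin{itemize}
\item a nonempty compact set $K_0\subset V_1\cup\dots\cup V_M$, where the $V_i$ are affine subspaces of dimension $d-2$ that do not contain $0$, and a point $b\in K_0$ of maximal norm;
\item a point $a$ with $|a|>|b|$, outside the hyperplanes $\Span(V_i)$;
\item a number $0<\delta<1$, and the segment $S=\{ta:\ 1-\delta\leq t\leq1\}$.
\end{itemize}
Note that $a$ and $\delta$ can be chosen so that $S$ lies in any given neighborhood of $b$. We treat two cases together. In the \emph{disconnected case}, $d\geq2$, $n=d$ and $S'=\{a\}$. In the \emph{connected case}, $d\geq3$, $n=d-1$ and $S'=[b,a]$. For $m\geq M+1$, set
\[
K_1=K_0\cup S'\cup S,\qquad p=\Big(1-\frac{\delta}{4m^2}\Big)a,\qquad p_0=\Big(1-\frac{\delta}{8m^2}\Big)a.
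\]
A \emph{test function} is a bounded Lipschitz function $f:\R^d\to\R$ such that $t\mapsto f(ta)$ is smooth on $[1-\delta,1]$. We write
\[
\|f\|=\sup|f|+{\rm Lip}(f),\qquad s_m(f)=\frac1{(m+1)!}\min_{1-\delta\leq t\leq1}\Big|\frac{d^{m+1}}{dt^{m+1}}f(ta)\Big|.
\]

\begin{interm}\label{ir:seed}
For the runs of degree $m\geq M+1$ on $K_1$, the points $p$ and $p_0$ are idle. Every such run and every test function satisfy
\begin{equation}\label{eq:seed}
|(Ef)(p)|\geq\Big(\frac{\delta}{4m^2}\Big)^{m+1}s_m(f).
\end{equation}
\end{interm}

\begin{proof}[\textbf{Proof of Intermediate result~\ref{ir:seed}}]
The first node is $a$, the only point of maximal norm in $K_1$. Let $ta$ be another node on $S$, with pivot $R$. Then $R(a)=0$ and $|R(ta)|=\max_S|R|>0$. Markov's inequality bounds the derivative of $t\mapsto R(ta)$ on $[1-\delta,1]$ by $2m^2\delta^{-1}\max_S|R|$. Hence $1-t\geq\delta/(2m^2)$. So $p$ and $p_0$ are idle, and in the coordinate $t$ every node on $S$ is at distance at least $\delta/(4m^2)$ from $p$.

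We next show that $S$ contains exactly $m+1$ nodes. By (P5), it contains no more. No hyperplane contains both $V_i$ and the line $\R a$. The affine functions vanishing on $V_i$ form a space of dimension two, so their restrictions to $\R a$ are all the affine functions on this line. In particular $b\notin\R a$, and there is an affine function $\ell_0$ that vanishes on $S'$ but not on $\R a$. Consider the products $\ell_0\ell_1\cdots\ell_Mq$, where $\ell_i$ is affine and vanishes on $V_i$, and $q\in\Pi_{m-M-1}$. They vanish on $K_0\cup S'$, and their restrictions span the elements of $\Pi_m(\R a)$ that vanish at $a$. If $S$ contained at most $m$ nodes, some combination of these products would vanish at all nodes but not on $S$. This contradicts (P1).

By (P3), $Ef$ is therefore, on $S$, the error of univariate Lagrange interpolation at these $m+1$ nodes. The remainder formula gives~\eqref{eq:seed}.
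\end{proof}

\begin{interm}\label{ir:set}
Let $1<\theta<3/2$. There are numbers $\Gamma_m$ and $C_m$, with $\Gamma_m^{1/Q_{m,n}}\to\sqrt\theta$, such that the following holds for all $m\geq M+1$ and $\eta>0$. There exist sets $T_0\subset B(p_0,\eta)$ and $T_1\subset B(p,\eta)$, a point $p'\in T_1$ and a number $\eta'>0$ such that:
\begin{itemize}
\item[(a)] $T_0$ and $T_1$ are unions of at most $C_m$ segments or points. In the connected case, they are connected and contain $p_0$ and $p$ respectively.
\item[(b)] Every run of degree $m$ on a compact set within Hausdorff distance $\eta'$ of $K=K_1\cup T_0\cup T_1$ has $Q_{m,d}$ steps, and satisfies, for all test functions,
\begin{equation}\label{eq:robust}
|(Ef)(x)|\geq\Gamma_m\,s_m(f)-\|f\|,\qquad x\in B(p',\eta').
\end{equation}
\end{itemize}
\end{interm}

\begin{proof}[\textbf{Proof of Intermediate result~\ref{ir:set}}]
We enlarge $K_1$ three times. Each added set is taken small enough for Lemma~\ref{lem:attach} and for the required inclusions.

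\emph{Step 1: giving the residuals a common factor.} Let $H_0=\{z=0\}$ be a hyperplane containing $\R a$ and $S'$. It exists because $d\geq3$ in the connected case. For $1\leq i\leq M$, let $H_i$ be the hyperplane containing $V_i$ and $p_0$. It meets $\R a$ only at $p_0$. Let $w$ be the product of the equations of the distinct hyperplanes among $H_0,\dots,H_M$. Then $w=zu$ with $u(p)\neq0$. Put $k=m-\deg w\geq m-M-1$.

In each $H_i$, $0\leq i\leq M$, choose a set that is unisolvent for $\Pi_m(H_i)$ and very close to $p_0$. Let $T_0$ be the union of the segments joining $p_0$ to these points, and let $K_2=K_1\cup T_0$. Then $K_2\subset\{w=0\}$, and the elements of $\Pi_m$ that vanish on $K_2$ form exactly $w\,\Pi_k$. By Lemma~\ref{lem:attach} at $p_0$, each run on $K_2$ begins with a run on $K_1$. By (P5), $p$ remains idle and~\eqref{eq:seed} remains true.

\emph{Step 2: amplification.} By (P1) and (P2), the final lists of the runs on $K_2$ form a finite collection, and each spans $w\,\Pi_k$. Apply Lemma~\ref{lem:finite} with $H=\R^d$ in the disconnected case, and Lemma~\ref{lem:connected} in the connected case. This gives $F\subset B(p,\eta_1)$ and $p'\in F$, with $\eta_1$ as small as we wish. By Lemma~\ref{lem:attach}, each run on $K_3=K_2\cup F$ is a run on $K_2$, with operator $E_2$, followed by a run on $F$. So $p'$ is idle in $K_3$.

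The weights of the runs on $K_2$ have uniformly bounded coefficients. Hence $\sup_F|E_2f-(E_2f)(p)|\leq C\eta_1\|f\|$, with $C$ independent of $f$, of $\eta_1\leq1$ and of the run. Arguing as in~\eqref{eq:compose}, we obtain for small $\eta_1$
\begin{equation}\label{eq:half}
|(Ef)(p')|\geq\Gamma_m\,s_m(f)-\tfrac12\|f\|,\qquad
\Gamma_m:=\Big(\frac\delta{4m^2}\Big)^{m+1}G(k,n).
\end{equation}
As $M$ and $\delta$ are fixed, $\log\Gamma_m=\frac12Q_{m,n}\log\theta+O(m^{n-1}+m\log m)$. Since $n\geq2$, this gives $\Gamma_m^{1/Q_{m,n}}\to\sqrt\theta$.

\emph{Step 3: stability.} Let $T_1$ be the union of $F$ and of the segments joining $p'$ to a set that is unisolvent for $\Pi_m$ and very close to $p'$. Then (a) holds. By Lemma~\ref{lem:attach} and (P5), \eqref{eq:half} holds for all runs on $K$, and these have $Q_{m,d}$ steps.

Suppose that (b) fails for every $\eta'$. Take sets tending to $K$ and runs on them, with operators $E^{(i)}$, for which it fails. By Lemma~\ref{lem:limit}, a subsequence has $Q_{m,d}$ steps, the largest possible number, and converges to a run on $K$, with operator $E$. So there are points $x^{(i)}\to p'$ and test functions $f_i$, with $\|f_i\|=1$, that violate~\eqref{eq:robust}. The convergence of the nodes and weights gives $(E^{(i)}f_i)(x^{(i)})-(Ef_i)(p')\to0$. This contradicts~\eqref{eq:half}.
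\end{proof}

Fix a sequence $\gamma_j>1$ that increases strictly to $\sqrt{3/2}$. Consider the maps $\alpha\in C^0(\cP,\R^d)$ for which there exist $m\geq j$, $h>0$ and a segment $S=[(1-\delta)a,a]$, $0<\delta<1$, such that:
\begin{itemize}
\item every point of $S$ is within distance $1/j$ of $\alpha(\cP)$;
\item every run of degree $m$ on an $h$-dense sample has $Q_{m,d}$ steps and satisfies, for all test functions,
\begin{equation}\label{eq:U}
\left(\frac1{|\cP|}\int_\cP|(Ef)(\alpha(\mu))|^2d\mu\right)^{1/2}\geq\gamma_j^{\,Q_{m,n}}s_m(f)-\|f\|.
\end{equation}
\end{itemize}
We denote by $U_j$ the interior of this set of maps.

\begin{interm}\label{ir:baire}
\mbox{}
\begin{itemize}
\item[(a)] Every $\alpha\in\bigcap_jU_j$ is divergent of order $n$.
\item[(b)] Fix $j$, $0<\sigma\leq1$, $\gamma_j^2<\theta<3/2$, and the data $K_0,b,a,\delta$. For all large $m$ and all $\eta>0$, let $K$ and $p'$ be given by Intermediate result~\ref{ir:set}. Then $U_j$ contains every continuous $\alpha$ that has image $K$ and equals $p'$ on a set of measure at least $\sigma|\cP|$.
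\end{itemize}
\end{interm}

\begin{proof}[\textbf{Proof of Intermediate result~\ref{ir:baire}}]
(a) Let $m_j,h_j,S_j,a_j$ be given by the definition of $U_j$. Put $A(x)=\sum_lx_lA_l$. This matrix is invertible on a compact neighborhood $D$ of $\alpha(\cP)$, and $S_j\subset D$ for large $j$. We multiply the functions below by a fixed smooth cutoff, equal to $1$ on $D$ and compactly supported in $\{\det A\neq0\}$. They then become test functions.

If $f$ is an entry of $A(x)^{-1}$ or of $A(x)^{-1}v$, then $f(ta_j)=f(a_j)/t$, so $s_{m_j}(f)\geq|f(a_j)|$. The largest entry is bounded below in modulus on $D$. If $f=\log|\det A|$, then $f(ta_j)=f(a_j)+\cN\log t$, so $s_{m_j}(f)\geq\cN/(m_j+1)$. In all cases~\eqref{eq:U} gives
\[
e_{m_j}\geq\frac{c}{m_j+1}\,\gamma_j^{\,Q_{m_j,n}}-C,
\]
with $c,C>0$ independent of $j$, of the sample and of the run. This implies~\eqref{eq:divergent}.

(b) Take $m\geq\max(j,M+1)$ with $\sqrt\sigma\,\Gamma_m\geq\gamma_j^{Q_{m,n}}$. Let $\sup|\tilde\alpha-\alpha|<\min(\eta'/2,1/j)$. Since $S\subset K$, the first condition holds for $\tilde\alpha$. For $h$ small, the image under $\tilde\alpha$ of any $h$-dense sample is within Hausdorff distance $\eta'$ of $K$. So~\eqref{eq:robust} holds at $x=\tilde\alpha(\mu)$ on a set of measure at least $\sigma|\cP|$, which gives~\eqref{eq:U} for $\tilde\alpha$.
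\end{proof}

It remains to parametrize the sets $K$. In the three proofs below, the choices are made in the same order: first $a$ and $\delta$, then $m$, then $\eta$.

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:cantor}}]
We use the disconnected case, and show that each $U_j$ is dense. The locally constant maps that avoid $0$ are dense. Let $\alpha_0$ be one of them. Its image $K_0$ is finite, so it is contained in finitely many subspaces $V_i$ of the required kind. Split $\alpha_0^{-1}(b)$ into three nonempty closed and relatively open parts, and let $\sigma|\cP|>0$ be the measure of the second.

Keep the value $b$ on the first part, and give the value $p'$ to the second. Map the third continuously onto $S\cup T_0\cup T_1$. This is possible because every nonempty compact metric space is a continuous image of the Cantor set. Elsewhere keep $\alpha_0$. The resulting map has image $K$, and belongs to $U_j$ for large $m$ by Intermediate result~\ref{ir:baire}(b). Its distance to $\alpha_0$ is at most $|a-b|+\delta|a|+\eta$, which is arbitrarily small. We conclude by Intermediate result~\ref{ir:baire}(a).
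\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:box}}]
We use the connected case. Approximate a given map by a map that is piecewise affine on a fine triangulation. After a small change, one vertex value $b$ has a strictly larger norm than all the others. Give the value $b$ to all vertices of one $r$-simplex containing that vertex. The image is now a finite union of simplices of dimension at most $r\leq d-2$, each contained in an affine subspace $V_i$ of dimension $d-2$. After a small translation, no $V_i$ contains $0$. By convexity of the norm, the translated point, still denoted by $b$, has maximal norm in the image. Call this map $\alpha_0$, and its image $K_0$. It equals $b$ on a Euclidean ball $J\subset\cP$, of center $\mu_0$ and radius $\tau$.

The set $S'\cup S\cup T_0\cup T_1$ is a connected finite union of segments. It is thus the image of a continuous path $\pi$ on $[0,1]$ with $\pi(0)=b$ and $\pi=p'$ on $[1/2,1]$. Replace $\alpha_0$ on $J$ by $\pi(1-\|\mu-\mu_0\|_2/\tau)$. The new map is continuous, has image $K$, and equals $p'$ on a ball that does not depend on $m$. We conclude as in the previous proof.
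\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:smooth}}]
Let $\mathcal C$ be the set of $C^\infty$ maps $[0,1]\to\R^d$ whose image is a finite union of segments with a unique point $b$ of maximal norm, and which equal $b$ on some interval $J$ of positive length. It contains the constants. We show that $\mathcal C\cap U_j$ is dense in $\mathcal C$ for the $C^\infty$ topology, where $n=d-1$. Baire's theorem, applied in the $C^\infty$ closure of $\mathcal C$, and Intermediate result~\ref{ir:baire}(a) then give the result.

Let $\alpha_0\in\mathcal C$ have image $K_0$, and fix an order of differentiation $q$. The class $\mathcal C$ is stable under small translations, by convexity of the norm. So we may assume that $K_0$ is covered by subspaces $V_i$ of the required kind. Divide $J$ into eleven equal intervals, and replace $\alpha_0$ on them by the following stages:
\begin{itemize}
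\item three straight moves $b\to a\to(1-\delta)a\to p_0$;
\item a path covering $T_0$ and returning to $p_0$, then the straight move $p_0\to p$;
\item a path covering $T_1$ and ending at $p'$, a rest at $p'$, and a path in $T_1$ back to $p$;
\item the straight move $p\to a$, a rest at $a$, and the straight move $a\to b$.
\end{itemize}
Each of the three paths stays in $T_0$ or $T_1$. It consists of straight moves of equal duration, whose number is bounded in terms of $C_m$. A move from $x$ to $y$ during $[t_0,t_0+\tau]$ is parametrized by $x+\phi((t-t_0)/\tau)(y-x)$, where $\phi$ is a fixed smooth nondecreasing function, equal to $0$ near $0$ and to $1$ near $1$. Its derivatives of orders $1$ to $q$ are bounded by a constant times $|y-x|\tau^{-q}$.

The new map $\alpha$ is smooth, has image $K$, and equals $p'$ on an interval of length $|J|/11$. The six moves in $S'\cup S$ have a fixed duration and lengths at most $|a-b|+\delta|a|$. We make them small in $C^q$ by the choice of $a$ and $\delta$, uniformly in $m$. Next we choose $m$ by Intermediate result~\ref{ir:baire}(b). The other moves now have durations bounded below and lengths at most $2\eta$, so we make them small by the choice of $\eta$. For $\eta$ small, $a$ is the only point of maximal norm in $K$. Thus $\alpha\in\mathcal C\cap U_j$, and $\alpha$ is arbitrarily close to $\alpha_0$ in $C^q$.
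\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{coro:sharp}}]
By (P4), $\sum_l|\lambda_l|\leq2^N$ on $\alpha(\cP)$, which gives both upper bounds. The lower bound for $e_m$ is Proposition~\ref{prop:cantor}. The one for $Z_N$ follows, since the Cauchy--Schwarz inequality and~\eqref{eq:Z} give $e_m\leq(1+\sqrt{NZ_N})\sup_\mu\|\cL_\mu\|_2$.
\end{proof}

\subsection{Comments}
\label{sec:comments}

In~\cite{CACR}, $Z_N$ is written as the mean of $N$ quotients, each comparing an integral over $\cP$ with an average over the nodes. Boundedness is inferred from the convergence of each quotient of fixed index. This step would require uniformity in the index, and Corollary~\ref{coro:sharp} shows that no general bound on $Z_N$ can be subexponential in $N$.

The divergence is not due to the conditioning of the monomial basis. Section~\ref{sec:ampl} allows arbitrary spanning lists, and the monomials served only to locate the first node. The three propositions thus hold for any fixed basis of each $\Pi_m$, provided that the first node is imposed by the same rule. They also hold if the constant function is imposed as the first pivot.

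In Proposition~\ref{prop:cantor}, the restriction to a sequence of degrees is necessary. If $\alpha_0$ is locally constant and $m$ is large, every $f$ agrees with an element of $\Pi_m$ on $\alpha_0(\cP)$. By (P3) and (P4), the runs on $\alpha(\cP)$ then satisfy $\sup_{\alpha(\cP)}|Ef|\leq\|f\|/j$ for all $\alpha$ close enough to $\alpha_0$. So a generic $\alpha$ also has a sequence of degrees along which the error tends to zero.

The rate $\rho^m$ can be recovered by changing the nodes, with the known maximum volume exchanges~\cite{maxvol}; see~\cite{SEIM} for their use in the EIM. After a run on $K=\alpha(\cP)$, replace $x_l$ by $x$ whenever $|\lambda_l(x)|>2$ for some $x\in K$, and recompute the weights. In the basis of normalized pivots, the interpolation determinant is initially $1$. Its modulus is always at most $N^{N/2}$, by Hadamard's inequality, and it more than doubles at each exchange. After at most $\frac N2\log_2N$ exchanges, $\sum_l|\lambda_l|\leq2N$ on $K$. The $m$-th iterate of~\cite[Section~3.1]{CACR} is a polynomial of degree at most $m$ in $\alpha(\mu)$, within $\epsilon_0\rho^m$ of $A_\mu^{-1}$. The uniform error is therefore at most $(1+2N)\epsilon_0\rho^m$. The exchanges use only $\alpha$, so the method remains nonintrusive. Our results show that some such modification, or a further hypothesis on $\alpha$, is needed.

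Finally, we state what is not proved. The scales in our sets are extremely small, and we claim nothing for floating-point arithmetic or for an EIM stopped at a fixed tolerance. We give no example in which $\alpha$ is analytic on a box, or in which $\alpha(\cP)$ has interior points. We do not know the best base between $\sqrt{3/2}$ and $2$, nor whether the exponent $m^{d-1}$ can be raised to $m^d$ on connected parameter sets.

\section*{Conclusion}

The exponential worst case of the EIM occurs for monomials in a fixed number $d\geq2$ of variables, and it reaches the inverse and the log-det. For generic continuous coefficients on a Cantor set of locally positive measure, the logarithm of the error of the exact algorithm is of the order of the number of snapshots, along a sequence of degrees and for every invertible family. For $d\geq3$, divergence faster than any exponential of the degree persists for some smooth, nearly constant coefficients on an interval. The stability factor in the bounds of~\cite{CACR} can therefore not be removed without changing the hypotheses or the selection of the nodes.

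\end{document}
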